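# An infeasible proximal bundle algorithm for nonsmooth nonconvex constrained optimization on weakly compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Hoseini Monjezi and Nobakhtian proved global convergence of an infeasible proximal bundle method for regular locally Lipschitz functions on a compact convex subset of $\mathbb R^n$, provided that its convexification parameters stay bounded. We give a modified method that needs no such proviso and works on every weakly compact convex subset of a Banach space. It is deterministic, has no line search, and needs only three planes. Its proximal term uses a strictly convex Kadec–Klee norm, which always exists on the closed span of the set. For regular functions whose subdifferentials are bounded on the set, a Fritz John residual tends to zero from every starting point in the set. Norm accumulation points of the serious iterates are stationary, and so are weak accumulation points under a condition of pseudomonotone type. We also prove that weak compactness is necessary. On any other closed bounded convex set, no deterministic or randomized algorithm with a local oracle is guaranteed to stop at an approximately stationary point, even for convex problems.

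**Keywords** Nonsmooth optimization · Nonconvex constraints · Proximal bundle method · Improvement function · Banach space · Weak compactness

**Mathematics Subject Classification** 90C26 · 90C48 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\le 0. \tag{1}$$

Here $X$ is a nonempty closed bounded convex subset of a real Banach space $E$, and $f,g:E\to\mathbb R$ are locally Lipschitz. Neither function has to be smooth or convex, and no point satisfying the inequality has to be known.

For $E=\mathbb R^n$, bundle methods for (1) go back to Mifflin [19] and Kiwiel [15], who use a line search and a semismoothness hypothesis. Semismoothness also underlies the recent method [18] for polyhedral sets. Dao [6] avoids the line search for lower-$C^1$ and upper-$C^1$ data. The redistributed methods [10,11,17] handle nonconvexity by adding a quadratic term with an adaptive coefficient $\eta_l$.

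Hoseini Monjezi and Nobakhtian [13] combine redistribution with the improvement function and aggregation. Their Theorems 1 and 2 state that, for regular $f,g$ and compact convex $X\subset\mathbb R^n$, every accumulation point of the serious iterates is stationary, provided that $\{\eta_l\}$ is bounded. This proviso is a hypothesis on the run rather than on the data. Example 1 below shows that it cannot be deleted from their result.

Another line of work samples gradients at random [5,9,24]. In particular, Grimmer and Jia [9] find approximate Fritz John points of Lipschitz problems in Euclidean space, from a feasible start, with a dimension-free oracle bound. Their deterministic variant requires a directional oracle and a finite nonconvexity modulus. For general Lipschitz functions, deterministic bounds must grow exponentially with the dimension [7,16].

In infinite dimensions, the closest results known to us are set in Hilbert space. They include convex bundle methods [4], the nonconvex bundle method of Hertlein and Ulbrich [12], and the descent method [22]. The usual analysis relies on the quadratic structure of the norm, through which every sufficiently deep cut gives a fixed amount of progress. Such an estimate is not available in general. For instance, the $\ell_2$-sum of the spaces $\ell_\infty^n$ is reflexive, but convex minimization on its unit ball includes the problems on cubes of all dimensions, whose complexity is unbounded [20].

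We determine exactly on which sets $X$ the problem can be solved to approximate stationarity. Accuracy is measured by a residual $R$, defined in (3), which vanishes precisely at stationary points. The results are the following.

1. Let $X$ be weakly compact, and let $f,g$ be regular with subdifferentials bounded on $X$. Then Algorithm 1 drives $R$ to zero along the whole sequence of serious iterates, and it stops finitely for every positive tolerance (Theorems 1 and 2, Corollary 1).
2. Under these hypotheses, every norm accumulation point is stationary. Weak accumulation points always exist, and they are stationary under condition (P) of Sect. 2. For $E=\mathbb R^n$ we obtain the conclusion of [13] from regularity alone.
3. If $X$ is not weakly compact, no algorithm with a local oracle has the finite termination property in item 1, even if it is randomized and the problem is convex (Theorem 3).

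Two changes to the usual scheme give the first result. After a null step we raise the previous aggregate plane by a fraction of the predicted decrease. If the method were to stall, this would force the aggregate subgradients, and hence the trial points, to converge in norm. We also take new cuts at prescribed positions on the trial segments. Once the segments converge, regularity makes some of these cuts deep, which rules out stalling.

The downshifted planes and aggregated distance measures that we use come from [15,19]. Cuts inside the trial segment occur in the line searches of those works and, with random positions, in [24]. Charging for movement in order to obtain a Cauchy sequence is the mechanism of Ekeland's principle [8].

Section 2 collects the tools and Sect. 3 presents the algorithm. Convergence is proved in Sect. 4. Section 5 examines the assumptions, and Sect. 6 concludes.

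## 2 Preliminaries

We write $E^*$ for the dual of $E$, $\rightharpoonup$ for weak convergence, and $a^+=\max\{a,0\}$. For a locally Lipschitz function $\varphi$, let $\varphi^\circ(x;d)$ and $\partial\varphi(x)$ denote the Clarke directional derivative and subdifferential. We use the following facts from [3, Chap. 2].

- The set $\partial\varphi(x)$ is nonempty, convex and weak* compact, with support function $\varphi^\circ(x;\cdot)$.
- The function $\varphi^\circ$ is jointly upper semicontinuous in the norm topology.
- (Lebourg's theorem) We have $\varphi(y)-\varphi(x)=\langle\xi,y-x\rangle$ for some $z$ between $x$ and $y$ and some $\xi\in\partial\varphi(z)$.

The function $\varphi$ is *regular* at $x$ if its one-sided directional derivatives at $x$ exist and equal $\varphi^\circ(x;\cdot)$. Our assumptions are:

- **(A1)** $X$ is weakly compact.
- **(A2)** There is $L>0$ with $\|\xi\|\le L$ for all $y\in X$ and $\xi\in\partial f(y)\cup\partial g(y)$.
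- **(A3)** $f$ and $g$ are regular at every point of $X$.

In $\mathbb R^n$, (A1) and (A2) hold automatically. Assumption (A1) holds in every reflexive space, and also, for example, for order intervals in $L^1$. Under (A2), both functions are $L$-Lipschitz and bounded on $X$. The algorithm does not use $L$.

### 2.1 The improvement function

As in [13], let $h(y,x)=\max\{f(y)-f(x),\,g(y)\}$. Put $a_f(x)=g^+(x)$ and $a_g(x)=g^+(x)-g(x)$. Both numbers are nonnegative, and

$$h(y,x)-g^+(x)=\max_{\varphi\in\{f,g\}}\{\varphi(y)-\varphi(x)-a_\varphi(x)\}. \tag{2}$$

Call $\varphi\in\{f,g\}$ *active* at $x$ if $a_\varphi(x)=0$. Let $C(x)$ be the convex hull of the sets $\partial\varphi(x)$ with $\varphi$ active. A point $x\in X$ is *stationary* if some $\xi\in C(x)$ satisfies $\langle\xi,z-x\rangle\ge0$ for all $z\in X$.

Under (A3), $C(x)$ is the subdifferential of $h(\cdot,x)$ at $x$ [3, Prop. 2.3.12], so this is the notion used in [13]. A stationary point is a KKT point if $g(x)<0$, a Fritz John point if $g(x)=0$, and a stationary point of the constraint violation if $g(x)>0$.

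An *atom* is a triple $(\varphi,y,\xi)$ with $\varphi\in\{f,g\}$, $y\in X$ and $\xi\in\partial\varphi(y)$. A *combination* is a finite family of atoms $(\varphi_j,y_j,\xi_j)$ with weights $\alpha_j\ge0$ summing to one. For $x\in X$ define

$$R(x)=\inf\Big\{\sup_{z\in X}\Big\langle\sum_j\alpha_j\xi_j,\,x-z\Big\rangle+\sum_j\alpha_j\big(\|y_j-x\|+a_{\varphi_j}(x)\big)\Big\}, \tag{3}$$

where the infimum runs over all combinations. This is an averaged form of the Goldstein Fritz John measure of [9], extended to the set $X$ and to infeasible points. All its terms are nonnegative, and $R(x)=0$ if $x$ is stationary.

To pass to weak limits we use a variant of Brézis's pseudomonotonicity [2]. A function $\varphi$ satisfies **(P)** if, whenever $y_n\rightharpoonup x$ in $X$, $\xi_n\in\partial\varphi(y_n)$ and $\limsup\langle\xi_n,y_n-x\rangle\le0$, we have

$$\varphi(y_n)\to\varphi(x),\qquad \limsup\langle\xi_n,z-y_n\rangle\le\varphi^\circ(x;z-x)\quad\text{for all }z\in X. \tag{4}$$

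**Remark 1** Relations (4) hold whenever $y_n\to x$ in norm. Thus (P) is automatic in $\mathbb R^n$.

It also holds for $\varphi=w+\psi\circ A$, where $w$ is convex and continuous, $A$ is a compact linear operator, and $\psi$ is regular and locally Lipschitz. To see this, write $\xi_n=u_n+A^*v_n$ with $u_n\in\partial w(y_n)$ and $v_n\in\partial\psi(Ay_n)$. Since $Ay_n\to Ax$, the second summand satisfies (4), and $\limsup\langle u_n,y_n-x\rangle\le0$. Now $w(y_n)-w(x)\le\langle u_n,y_n-x\rangle$, so weak lower semicontinuity of $w$ makes both sides tend to zero. The subgradient inequality then gives, for $t>0$,

$$\limsup\langle u_n,z-y_n\rangle\le \frac{w(x+t(z-x))-w(x)}{t}.$$

Let $t\downarrow0$ and add the two estimates, using regularity.

**Lemma 1** *Assume (A2). Let $x_n\rightharpoonup\bar x$ in $X$ and $R(x_n)\to0$. If $\|x_n-\bar x\|\to0$, or if $f$ and $g$ satisfy (P), then $\bar x$ is stationary. In particular, $R(x)=0$ if and only if $x$ is stationary.*

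*Proof* In this proof, "tends to $\bar x$" refers to the norm topology in the first case and to the weak topology in the second. In both cases the implication in (P) holds for sequences tending to $\bar x$. For atoms $(\varphi_n,y_n,\xi_n)$ with $y_n$ tending to $\bar x$, it follows that

$$\liminf\langle\xi_n,y_n-\bar x\rangle\ge0. \tag{5}$$

Otherwise a subsequence with constant $\varphi_n$ would contradict (4) with $z=\bar x$.

Fix $t\in(0,1)$. Lebourg's theorem gives $t_n\in[t,1]$, points $y_n=\bar x+t_n(x_n-\bar x)$ and $\xi_n\in\partial g(y_n)$ such that

$$g(x_n)-g(\bar x+t(x_n-\bar x))=\frac{1-t}{t_n}\langle\xi_n,y_n-\bar x\rangle .$$

By (5), $\liminf g(x_n)\ge g(\bar x)-Lt\operatorname{diam}X$. Letting $t\downarrow0$, we obtain

$$g(\bar x)\le\liminf g(x_n). \tag{6}$$

For each $n$ choose a combination so that the expression in (3), evaluated at $x_n$, tends to zero. We suppress the index $n$ on its atoms. By (A2),

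$$\liminf_{n\to\infty}\sum_j\alpha_j\langle\xi_j,z-y_j\rangle\ge0\quad\text{for all }z\in X. \tag{7}$$

We prune these combinations twice, in the following way. Suppose that nonnegative numbers attached to the atoms have weighted mean $\rho_n\to0$. Delete the atoms whose number exceeds $\sqrt{\rho_n}$ and rescale the remaining weights. The deleted weight is at most $\sqrt{\rho_n}$, and the pairings in (7) are uniformly bounded. Hence (7) survives.

First prune with the numbers $\|y_j-x_n\|+a_{\varphi_j}(x_n)$. Every selection of one remaining point $y_j$ for each $n$ now tends to $\bar x$. By (5), $\liminf_n\min_j\langle\xi_j,y_j-\bar x\rangle\ge0$. Together with (7) for $z=\bar x$, this shows that the weighted mean of the numbers $|\langle\xi_j,y_j-\bar x\rangle|$ tends to zero. Prune with these numbers as well.

Fix $z\in X$. For each $n$ select a remaining atom $(\varphi_n,y_n,\xi_n)$ that maximizes $\langle\xi_j,z-y_j\rangle$, and pass to a subsequence with $\varphi_n=\varphi$. By (4) and (7),

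$$\varphi^\circ(\bar x;z-\bar x)\ge0,\qquad \varphi(y_n)\to\varphi(\bar x).$$

Moreover $a_\varphi(x_n)\to0$ and $\|y_n-x_n\|\to0$. If $\varphi=f$, then (6) gives $g(\bar x)\le0$. If $\varphi=g$, then $g(x_n)\to g(\bar x)$, so $g(\bar x)\ge0$. In either case $\varphi$ is active at $\bar x$.

We have shown that $\max_{\xi\in C(\bar x)}\langle\xi,z-\bar x\rangle\ge0$ for every $z\in X$. The set $C(\bar x)$ is convex and weak* compact. The minimax theorem [21] therefore gives a single $\xi\in C(\bar x)$ that works for all $z$. ∎

Regularity enters the convergence proof only through the next lemma. It rests on the classical behavior of regular functions along lines; see [1].

**Lemma 2** *Let $\varphi$ be regular on $X$, let $x,x+d\in X$, and let $b<\varphi(x+d)-\varphi(x)$. Then there is $\bar t\in(0,1)$ such that $\bar z=x+\bar td$ satisfies*

$$\varphi(\bar z)-\varphi(x)>b\bar t,\qquad -\varphi^\circ(\bar z;-d)>b .$$

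*Proof* The function $\psi(t)=\varphi(x+td)-\varphi(x)-bt$ is Lipschitz on $[0,1]$, with $\psi(0)=0<\psi(1)$. Let $t'$ be its last zero. Then $\psi>0$ on $(t',1]$ and $\int_{t'}^1\psi'=\psi(1)>0$. Hence $\psi$ has a positive derivative at some $\bar t\in(t',1)$. By regularity, $-\varphi^\circ(\bar z;-d)=\psi'(\bar t)+b$. ∎

### 2.2 The proximal term

Assume (A1), and let $E_0$ be the closed linear span of $X$. Fix an equivalent norm $|\cdot|\ge\|\cdot\|$ on $E_0$ that is strictly convex and has the *Kadec–Klee property*: if $d_n\rightharpoonup d$ and $|d_n|\to|d|$, then $d_n\to d$ in norm.

Such a norm always exists. By Troyanski's theorem [23], a Banach space that is the closed span of a weakly compact set has an equivalent locally uniformly convex norm, and such a norm has both properties. In Hilbert spaces and in $L^p$ with $1<p<\infty$, the usual norm will do. Let $D$ be the diameter of $X$ in $|\cdot|$.

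For a center $x\in X$ and $\mu>0$, define

$$V(\xi)=\max_{d\in X-x}\Big\{-\langle\xi,d\rangle-\frac\mu2|d|^2\Big\}\ge0,\qquad \xi\in E^*. \tag{8}$$

**Lemma 3** *Under (A1), the maximum in (8) is attained at a unique point $d(\xi)$. The map $\xi\mapsto d(\xi)$ is norm-to-norm continuous, and*

$$V(\zeta)\le V(\xi)-\langle\zeta-\xi,d(\zeta)\rangle\quad\text{for all }\xi,\zeta\in E^*. \tag{9}$$

*Proof* Existence follows from weak compactness and uniqueness from strict convexity. Inserting $d(\zeta)$ into the definition of $V(\xi)$ gives (9).

Let $\xi_n\to\xi$ in norm. Since $X$ is bounded, $d_n=d(\xi_n)$ is a maximizing sequence for $V(\xi)$. By the Eberlein–Šmulian theorem, every subsequence has a further weakly convergent subsequence. Its limit is a maximizer, and so equals $d(\xi)$. Thus $d_n\rightharpoonup d(\xi)$. Since the sequence is maximizing, $|d_n|\to|d(\xi)|$. The Kadec–Klee property finishes the proof. ∎

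## 3 Description of the algorithm

Iterations are indexed by $l$ and serious iterates by $k$. The parameters are

$$m>0,\qquad \kappa>0,\qquad m+\kappa<1,\qquad 0<\omega\le\bar\mu,$$

together with a sequence $\{t_l\}\subset(0,1]$ that is dense in $[0,1]$. At the serious iterate $x^k$ we choose any $\mu_k\in[\omega,\bar\mu]$. The symbols $V$ and $d(\cdot)$ then refer to (8) with $x=x^k$ and $\mu=\mu_k$. The oracle returns the values of $f$ and $g$ and an arbitrary Clarke subgradient of each.

### 3.1 Model function

A *bundle element* is a tuple $p=(\lambda,\xi,e,s)\in[0,1]\times E^*\times\mathbb R\times\mathbb R_+$. An atom $(\varphi,y,\xi)$ defines the *oracle element* with

$$\lambda=\begin{cases}1,&\varphi=f,\\0,&\varphi=g,\end{cases}\qquad e=\varphi(x^k)-\varphi(y)-\langle\xi,x^k-y\rangle,\qquad s=|y-x^k| .$$

With every element we associate an error and a plane:

$$c(p)=e^++\frac\omega2s^2+\lambda a_f(x^k)+(1-\lambda)a_g(x^k),\qquad \pi_p(d)=-c(p)+\langle\xi,d\rangle. \tag{10}$$

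The function $c$ is nonnegative and convex in $p$. The subgradients are not tilted, so there is no convexification parameter.

Iteration $l$ starts with the previous aggregate element $p_0=\hat p_{l-1}$, a bundle $\mathcal B_l=\{p_1,\dots,p_r\}$, and a lift $\beta_l\ge0$. The model is

$$H_l(x^k+d)=g^+(x^k)+\max\{\pi_{p_0}(d)+\beta_l,\ \pi_{p_1}(d),\dots,\pi_{p_r}(d)\}.$$

We minimize $H_l(y)+\frac{\mu_k}2|y-x^k|^2$ over $X$ through its dual problem

$$\min\Big\{\sum_{j=0}^r\alpha_jc(p_j)+V\Big(\sum_{j=0}^r\alpha_j\xi_j\Big)+(1-\alpha_0)\beta_l\ :\ \alpha\ge0,\ \sum_{j=0}^r\alpha_j=1\Big\}, \tag{11}$$

where $\xi_j$ is the second component of $p_j$. The objective is convex and continuous on a finite-dimensional simplex. Given a solution $\alpha^l$, set

$$\hat p_l=\sum_j\alpha^l_jp_j,\qquad \hat\xi_l=\sum_j\alpha_j^l\xi_j,\qquad d_l=d(\hat\xi_l),\qquad y^l=x^k+d_l. \tag{12}$$

### 3.2 Acceptance test

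The predicted decrease is

$$\delta^l=c(\hat p_l)+V(\hat\xi_l)=-\pi_{\hat p_l}(d_l)-\frac{\mu_k}2|d_l|^2\ \ge0. \tag{13}$$

The step is *serious* if

$$h(y^l,x^k)\le g^+(x^k)-m\delta^l, \tag{14}$$

and *null* otherwise.

### 3.3 Updating the model

After a null step, we call the oracle at

$$z^l=x^k+t_ld_l\in X$$

and set $\beta_{l+1}=\kappa\delta^l$. The new bundle must contain the two oracle elements at $z^l$. It may also contain any elements of $\mathcal B_l$ and finitely many other oracle elements.

After a serious step, we set $x^{k+1}=y^l$ and $\beta_{l+1}=0$. In $\hat p_l$ and in each retained element we make the replacements

$$\begin{aligned}e&\leftarrow e+\lambda\big(f(x^{k+1})-f(x^k)\big)+(1-\lambda)\big(g(x^{k+1})-g(x^k)\big)-\langle\xi,d_l\rangle,\\ s&\leftarrow s+|d_l|.\end{aligned} \tag{15}$$

The two oracle elements at $x^{k+1}$ are then added to the bundle. The next lemma shows that these operations preserve the meaning of $\delta^l$.

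**Lemma 4** *Assume (A1) and (A2). Every element produced by the algorithm has $\|\xi\|\le L$. At every iteration $l$ with center $x^k$,*

$$R(x^k)\le\delta^l+\Gamma\sqrt{\delta^l},\qquad\text{where }\Gamma=D\sqrt{2\bar\mu}+\sqrt{2/\omega}. \tag{16}$$

*Proof* For each element $(\lambda,\xi,e,s)$ there is a combination of atoms with

$$\xi=\sum_j\alpha_j\xi_j,\qquad \lambda=\sum_{j:\,\varphi_j=f}\alpha_j,\qquad \sum_j\alpha_j|y_j-x^k|\le s .$$

Indeed, this holds for oracle elements and is preserved by (12) and (15). In particular $\|\xi\|\le L$.

Take such a combination for $\hat p_l$, and write $c=c(\hat p_l)$ and $v=V(\hat\xi_l)$. By (10), the second term of (3) is at most $\sqrt{2c/\omega}+c$. For $z\in X$ and $t\in(0,1]$, inserting $d=t(z-x^k)$ into (8) gives

$$\langle\hat\xi_l,x^k-z\rangle\le\frac vt+\frac{\bar\mu D^2t}2 .$$

The infimum of the right side over $t\in(0,1]$ is at most $v+D\sqrt{2\bar\mu v}$. Since $c+v=\delta^l$, (16) follows. ∎

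### 3.4 Statement of the algorithm

**Algorithm 1** (*Infeasible bundle method with a lifted aggregate plane*)

**Step 1** Choose $x^0\in X$, $\mathrm{tol}\ge0$ and $\mu_0\in[\omega,\bar\mu]$. Let $\mathcal B_0$ consist of the two oracle elements at $x^0$, and let $\hat p_{-1}$ be one of them. Set $\beta_0=0$ and $k=l=0$.

**Step 2** Solve (11). Compute $\hat p_l$, $y^l$ and $\delta^l$ from (12) and (13).

**Step 3** If $\delta^l\le\mathrm{tol}$, return $x^k$.

**Step 4** If (14) holds, perform the serious update of Sect. 3.3, increase $k$ by one, and choose $\mu_k\in[\omega,\bar\mu]$. Otherwise perform the null update.

**Step 5** Increase $l$ by one and return to Step 2.

**Remark 2** Three planes suffice, namely the aggregate plane and the two newest cuts. Each iteration requires one subproblem and oracle information at no more than two points. One may take $t_l=1$, so that $z^l=y^l$, outside an arbitrarily sparse infinite set of indices.

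## 4 Convergence analysis

Let $\mathrm{tol}=0$. If the algorithm stops, then $R(x^k)=0$ by Lemma 4, and $x^k$ is stationary by Lemma 1. For an infinite run we distinguish two cases, according to the number of serious steps. The first case uses the standard descent argument, as in [13, Lemma 6]. A *weak accumulation point* means the limit of a weakly convergent subsequence.

**Theorem 1** *Assume (A1) and (A2), and suppose that Algorithm 1 takes infinitely many serious steps. Then $\delta^l\to0$ along these steps, and $R(x^k)\to0$. Every norm accumulation point of $\{x^k\}$ is stationary. The sequence has weak accumulation points, and all of them are stationary if $f$ and $g$ satisfy (P).*

*Proof* Let $l(k)$ be the iteration that produces $x^{k+1}$. If $g(x^k)>0$ for all $k$, then (14) gives

$$m\delta^{l(k)}\le g(x^k)-g(x^{k+1}).$$

Otherwise some $x^{k_0}$ is feasible. By (14) all later iterates are feasible, and

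$$m\delta^{l(k)}\le f(x^k)-f(x^{k+1})\qquad(k\ge k_0).$$

Both functions are bounded on $X$, so $\sum_k\delta^{l(k)}<\infty$ in either case. Lemma 4 gives $R(x^k)\to0$. The remaining assertions follow from Lemma 1 and the Eberlein–Šmulian theorem. ∎

The second case is where the lift and the sequence $\{t_l\}$ are used.

**Theorem 2** *Assume (A1)–(A3), and suppose that Algorithm 1 runs forever with finitely many serious steps. Then $\delta^l\to0$, and the last serious iterate is stationary.*

*Proof* Let $x$ be the last serious iterate and $\mu$ its proximal parameter. We consider only indices $l$ so large that iteration $l-1$ and all later iterations are null. The functions $c$, $V$ and $d(\cdot)$ are then fixed, and $\beta_l=\kappa\delta^{l-1}$.

Put $\theta_l=1-\alpha^l_0$. Let $q\in\mathcal B_l$ have subgradient component $\xi_q$, and let $\theta\in[0,1]$. In (11), compare $\alpha^l$ with the vector that gives weight $1-\theta$ to $\hat p_{l-1}$ and weight $\theta$ to $q$. Since $c$ is convex,

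$$\delta^l+\kappa\theta_l\delta^{l-1}\le(1-\theta)c(\hat p_{l-1})+\theta c(q)+V\big((1-\theta)\hat\xi_{l-1}+\theta\xi_q\big)+\kappa\theta\delta^{l-1}. \tag{17}$$

For $\theta=0$ this reads

$$\delta^l+\kappa\theta_l\delta^{l-1}\le\delta^{l-1}. \tag{18}$$

Hence $\delta^l$ decreases to a limit $\delta^*\ge0$. Suppose that $\delta^*>0$. We derive a contradiction in three parts.

*(i) The trial points converge in norm.* Summing (18) gives $\sum_l\theta_l<\infty$. By (12) and Lemma 4,

$$\|\hat\xi_l-\hat\xi_{l-1}\|\le2L\theta_l .$$

Thus $\hat\xi_l$ converges in norm to some $\xi^*\in E^*$. By Lemma 3, $d_l\to d^*:=d(\xi^*)$ in norm. It follows from (13) that

$$\pi_{\hat p_l}(d^*)\to-\delta^*-\frac\mu2|d^*|^2. \tag{19}$$

*(ii) All late cuts are low at $d^*$.* We claim that every choice of $q_l\in\mathcal B_l$ satisfies

$$\limsup_l\pi_{q_l}(d^*)\le-(1-\kappa)\delta^*-\frac\mu2|d^*|^2. \tag{20}$$

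Let $\varepsilon>0$. By Lemma 3 there is $\theta\in(0,1]$ such that $\|d(\zeta)-d^*\|\le\varepsilon$ whenever $\|\zeta-\xi^*\|\le3L\theta$. For large $l$, this applies to $\zeta_l=(1-\theta)\hat\xi_{l-1}+\theta\xi_{q_l}$. Combining (17) with (9), we get

$$\delta^l\le\delta^{l-1}-\theta\Big(\pi_{q_l}(d(\zeta_l))-\pi_{\hat p_{l-1}}(d(\zeta_l))-\kappa\delta^{l-1}\Big).$$

Here $\theta$ is fixed, $\delta^{l-1}-\delta^l\to0$, and both planes are $L$-Lipschitz. Therefore

$$\limsup_l\big(\pi_{q_l}(d^*)-\pi_{\hat p_{l-1}}(d^*)\big)\le\kappa\delta^*+2L\varepsilon .$$

Let $\varepsilon\downarrow0$ and use (19) to obtain (20).

*(iii) Infinitely many new cuts are higher than (20) allows.* The test (14) fails at every iteration under consideration. Passing to the limit and using (2), we find $\varphi\in\{f,g\}$ with

$$\varphi(x+d^*)-\varphi(x)-a_\varphi(x)\ge-m\delta^*. \tag{21}$$

Let $q_{l+1}\in\mathcal B_{l+1}$ be the oracle element of $\varphi$ at $z^l$, with subgradient $\xi_l$. Its linearization error is $\varphi(x)-\varphi(z^l)+t_l\langle\xi_l,d_l\rangle$. Hence (10) gives

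$$\pi_{q_{l+1}}(d_l)=M_l-\frac\omega2t_l^2|d_l|^2-a_\varphi(x), \tag{22}$$

where

$$M_l=\min\big\{\langle\xi_l,d_l\rangle,\ \varphi(z^l)-\varphi(x)+(1-t_l)\langle\xi_l,d_l\rangle\big\}.$$

Let $b<\varphi(x+d^*)-\varphi(x)$, and take $\bar t$ and $\bar z$ from Lemma 2 with $d=d^*$. By density, $t_l\to\bar t$ along a subsequence. By part (i), $z^l\to\bar z$ in norm along it. Upper semicontinuity of $\varphi^\circ$ gives, along this subsequence,

$$\liminf\langle\xi_l,d_l\rangle\ge-\limsup\varphi^\circ(z^l;-d_l)\ge-\varphi^\circ(\bar z;-d^*)>b .$$

We also have $\varphi(z^l)-\varphi(x)\to\varphi(\bar z)-\varphi(x)>b\bar t$. So both entries of $M_l$ have lower limit at least $b$ along the subsequence. Since $b$ was arbitrary,

$$\limsup_lM_l\ge\varphi(x+d^*)-\varphi(x). \tag{23}$$

Now $\omega\le\mu$ and $d_l\to d^*$. Thus (21)–(23) imply

$$\limsup_l\pi_{q_{l+1}}(d^*)\ge-m\delta^*-\frac\mu2|d^*|^2 .$$

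Comparison with (20) gives $(1-\kappa-m)\delta^*\le0$, a contradiction.

Hence $\delta^*=0$. Lemma 4 gives $R(x)=0$, and $x$ is stationary by Lemma 1. ∎

**Corollary 1** *Assume (A1)–(A3), and let $x^0\in X$ be arbitrary.*

*(a) If $\mathrm{tol}>0$, Algorithm 1 stops after finitely many iterations at a point $x$ with $R(x)\le\mathrm{tol}+\Gamma\sqrt{\mathrm{tol}}$.*

*(b) If $\mathrm{tol}=0$, the last serious iterate, if there is one, is stationary. Otherwise every norm accumulation point of the serious iterates is stationary.*

*For $E=\mathbb R^n$, these conclusions hold for all regular locally Lipschitz $f,g$ and every nonempty compact convex $X$.*

*Proof* By Theorems 1 and 2, every infinite run has $\liminf\delta^l=0$. This and Lemma 4 prove (a). Part (b) collects the two theorems and the case of finite termination. In $\mathbb R^n$, (A1) and (A2) are automatic. ∎

Regularity can be exchanged for randomization and a directional oracle of the kind used in [24].

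**Proposition 1** *Assume only (A1) and (A2). Draw each $t_l$ uniformly from $(0,1)$, independently of the past, and let all other choices be measurable. Suppose that, for $\varphi\in\{f,g\}$, the subgradient $\xi\in\partial\varphi(z^l)$ returned by the oracle satisfies*

$$\langle\xi,d_l\rangle\ge\frac{d}{dt}\varphi(x^k+td_l)\Big|_{t=t_l}$$

*whenever this derivative exists. Then conclusions (a) and (b) of Corollary 1 hold almost surely.*

Such a subgradient always exists, because the derivative is at most $\varphi^\circ(z^l;d_l)$.

*Proof* Regularity was used only to prove (23). Fix $\varphi$ and a rational $\gamma>0$. At iteration $l$ put

$$b_l=\varphi(x^k+d_l)-\varphi(x^k)-\gamma,\qquad \psi_l(t)=\varphi(x^k+td_l)-\varphi(x^k)-b_lt .$$

Then $\psi_l(0)=0$, $\psi_l(1)=\gamma$, and $|\psi_l'|\le2LD+\gamma$ almost everywhere. Integrating from the last zero of $\psi_l$ shows that the set

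$$T_l=\{t:\ \psi_l(t)>0,\ \psi_l'(t)>0\}$$

has measure at least $\gamma/(2LD+\gamma)$. This set is determined before $t_l$ is drawn. By the conditional Borel–Cantelli lemma, almost surely an infinite run has $t_l\in T_l$ infinitely often, simultaneously for both functions and all rational $\gamma>0$. At a null iteration with $t_l\in T_l$ we have $M_l\ge b_l$. This gives (23). ∎

## 5 Sharpness of the assumptions

### 5.1 Weak compactness is necessary

An oracle is *local* if it gives the same answer at $y$ for any two problems that coincide near $y$. An *algorithm* generates points $y_1,y_2,\dots\in E$, each chosen from a random seed and the answers at the earlier points. It may declare a newly generated point of $X$ to be its output and stop. It knows $X$ and has unlimited memory and computing power. We assume only that the stopping events are measurable and the points are strongly measurable, so that their distributions are tight. Deterministic algorithms are included.

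The next proof is a resisting oracle argument in the manner of Nemirovski and Yudin [20]. It uses a point of the bidual, as is common in characterizations of weak compactness; compare [14].

**Theorem 3** *Suppose that $X$ is not weakly compact. Consider the problems (1) with $g\equiv-1$ and $f$ convex and $1$-Lipschitz on $E$. There is $\tau>0$, depending only on $X$ and $E$, with the following property. Let an algorithm with a local oracle stop almost surely on each of these problems, and let $\varepsilon\in(0,1)$. Then on one of them its output $x$ satisfies $R(x)\ge\tau$ with probability at least $1-\varepsilon$.*

*Proof* The weak* closure of $X$ in $E^{**}$ is weak* compact. If it were contained in $E$, it would equal the weakly closed set $X$, and $X$ would be weakly compact. So it contains a point $x^{**}\notin E$. Put

$$\rho=\operatorname{dist}(x^{**},E)>0,\qquad F(y)=\|y-x^{**}\|,\qquad \tau_k=(1-2^{-k})\frac\rho2 .$$

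We construct functions $f_k$ recursively, starting from $f_0=0$. Let $y_k$ be the $k$th point generated by the algorithm on $f_{k-1}$, if there is one. Choose a compact set $K_k\subset E$ such that $y_k$ is defined and lies outside $K_k$ with probability at most $2^{-k-1}\varepsilon$.

We have $F(y)=\sup\{\langle\xi,y-x^{**}\rangle:\xi\in E^*,\ \|\xi\|\le1\}$. By compactness of $K_k$, there is a nonempty finite subset $\Xi_k$ of the unit ball of $E^*$ such that

$$u_k(y):=\max_{\xi\in\Xi_k}\langle\xi,y-x^{**}\rangle-\tau_k>F(y)-\tau_{k+1} \tag{24}$$

on an open set containing $K_k$. Define

$$f_k=\max_{1\le j\le k}u_j,\qquad f_\infty=\sup_{j\ge1}u_j\le F .$$

All these functions are convex and $1$-Lipschitz. For $j>k$ we have $u_j\le F-\tau_{k+1}$. Hence, by (24),

$$f_N=f_k\ \text{ near }K_k\qquad(k\le N\le\infty). \tag{25}$$

Let $\Omega_0$ be the event that $y_k\in K_k$ whenever $y_k$ is defined. Its probability is at least $1-\varepsilon/2$. On $\Omega_0$, the runs on all $f_N$ with $k-1\le N\le\infty$ agree up to their $k$th points, including the decisions to stop, and these points are $y_1,\dots,y_k$. This is clear for $k=1$. If it holds for $k$, then (25) shows that all $f_N$ with $N\ge k$ give the same answers at $y_1,\dots,y_k$. So it holds for $k+1$.

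The algorithm stops almost surely on $f_\infty$. Choose a finite $N$ such that, with probability at least $1-\varepsilon/2$, this run generates at most $N$ points. Then, with probability at least $1-\varepsilon$, the run on $f_N$ returns a point $x=y_k\in K_k$ with $k\le N$. By (24), $f_N(x)>\rho/2$.

On the other hand, $f_N$ involves only finitely many functionals, and $x^{**}$ lies in the weak* closure of $X$. Thus $\inf_Xf_N\le0$.

It remains to bound $R(x)$. Take any combination, let $\lambda$ be the total weight of its $f$-atoms, and put $\xi=\sum_j\alpha_j\xi_j$. The $g$-atoms have zero subgradient, and $a_f=0$, $a_g=1$. Convexity and the Lipschitz bound give

$$\lambda\big(f_N(x)-f_N(z)\big)\le\langle\xi,x-z\rangle+2\sum_j\alpha_j\|y_j-x\|\qquad(z\in X).$$

Taking the supremum over $z$, we see that the expression in (3) is at least $\lambda\rho/4+(1-\lambda)$. The assertion holds with $\tau=\min\{1,\rho/4\}$. ∎

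**Corollary 2** *For a nonempty closed bounded convex subset $X$ of a Banach space, the following are equivalent.*

*(a) $X$ is weakly compact.*

*(b) For every $\tau>0$ there is a deterministic algorithm, using only function values and subgradients, that stops at a point with $R\le\tau$ on every problem satisfying (A2) and (A3).*

*(c) For every $\tau>0$ there is an algorithm with a local oracle that, for $g\equiv-1$ and every convex $1$-Lipschitz $f$, stops almost surely and returns a point with $R\le\tau$ with probability at least $1/2$.*

*In particular, (b) holds for the closed unit ball of $E$ if and only if $E$ is reflexive.*

*Proof* Corollary 1 shows that (a) implies (b). Convex Lipschitz functions are regular, so (b) implies (c). Theorem 3 with $\varepsilon=1/4$ shows that (c) implies (a). Finally, the closed unit ball is weakly compact exactly when $E$ is reflexive. ∎

### 5.2 The convexification parameter

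**Example 1** We show that Algorithm 1 of [13] can remain at a nonstationary point of a regular function when $\{\eta_l\}$ is unbounded. Take $X=[-2,2]$, $g\equiv-2$, $x^0=0$, $\mu_l=\omega=1$, $\mathrm{tol}=0$ and any $m\in(0,1)$. Choose the convexification parameter by equality in [13, (7)], as in the experiments of that paper.

Put $\varepsilon=m/4$ and define

$$r_0=1,\qquad \eta_l=\frac{2(1-\varepsilon)}{r_l}+1,\qquad r_{l+1}=\frac{r_l}2-\frac{1-\varepsilon}{\eta_l}\in\Big(0,\frac{r_l}2\Big).$$

Choose $C^1$ functions $w_l$, supported in the disjoint intervals $[-5r_l/4,-3r_l/4]$, such that

$$w_l(-r_l)=0,\qquad w_l'(-r_l)=1-\varepsilon,\qquad -\frac{\varepsilon}{l+2}\le w_l'\le1-\varepsilon,\qquad |w_l|\le r_l^2 .$$

For this it suffices to give $w_l'$ a narrow spike at $-r_l$, balanced by shallow negative parts on both sides. Let $f(y)=y$ for $y\ge0$, and $f(y)=\varepsilon y+\sum_lw_l(y)$ for $y<0$.

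The function $f$ is Lipschitz and is $C^1$ away from $0$. Its one-sided slopes at $0$ are $\varepsilon$ and $1$, and $\partial f(0)=[\varepsilon,1]$. So $f$ is regular, and $0$ is not stationary. Let the oracle return the subgradient $1$ at $0$.

We claim that the trial points are $-r_0,-r_1,\dots$, that the model value at each trial point $y$ is $y$, and that all steps are null. At such a trial point $y=-r$, the predicted decrease of [13] is $r-r^2/2\ge r/2$. The actual decrease is $\varepsilon r<mr/2$, so the step is indeed null.

The first model is $\max\{y,-2\}$, which gives the trial point $-1$. After the trial points $-r_0,\dots,-r_l$, the convexification parameter equals $\eta_l$. Consider the model at $y=-r$ with $0\le r\le r_{l+1}$.

- The plane of $f$ at the center has value $-r$.
- The plane of $f$ from $-r_j$ has value $-r+r_j(1-\varepsilon-\eta_lr_j/2+\eta_lr)\le-r$. Equality holds for $j=l$ and $r=r_{l+1}$.
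- Every plane of $g$ has value at most $-2$.
- The aggregate plane belonging to $-r_j$ passes through $(-r_j,-r_j)$ with slope $r_j\le1$. Its value is therefore at most $-r$.

The center plane and the newest plane are always retained. Thus the model equals $y$ on $[-r_{l+1},0]$. At $-r_{l+1}$ it is also supported by a plane of slope $1-\eta_lr_l<0$. Its proximal point is therefore $-r_{l+1}$, which proves the claim.

The predicted decrease tends to zero, while the serious iterate stays at the nonstationary point $0$. Corollary 1 applies to the same problem.

### 5.3 Weak accumulation points

**Example 2** Condition (P) cannot be omitted from the last assertion of Theorem 1. Let $X$ be the closed unit ball of $L^2(0,1)$, let $g\equiv-1$, and let

$$f(x)=-\frac12\int_0^1\big(t\,x(t)^2+(1-t)\,x(t)\big)\,dt .$$

Assumptions (A1)–(A3) hold. A stationary point would satisfy

$$(\nu-t)\,x(t)=\frac{1-t}2\ \text{ a.e.},\qquad \nu\ge0,\qquad \nu(1-\|x\|)=0 .$$

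For $\nu<1$ the solution of the first equation is not square integrable. For $\nu\ge1$ it has $\|x\|\le1/2$, which violates the last equation. So the problem has no stationary point. By Theorems 1 and 2, Algorithm 1 takes infinitely many serious steps with $R(x^k)\to0$, and none of its weak accumulation points is stationary.

## 6 Conclusions

A deterministic infeasible bundle method with three planes and no line search reaches approximate stationarity on every weakly compact convex set, for regular functions with subdifferentials bounded on that set. In $\mathbb R^n$ it gives the conclusion of [13] without a hypothesis on convexification parameters. Among closed bounded convex sets, no algorithm with a local oracle can extend the finite termination guarantee beyond the weakly compact ones.

The analysis assumes exact oracle information and exact subproblem solutions, and it gives no bound on the number of null steps. In a general Banach space, the proximal norm comes from an existence theorem. The numerical behavior of the method has not been studied here.
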